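\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{criterion}[theorem]{Criterion}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cf}[1]{\hat{Y}_{A\gets #1}}

\title{One Counterfactual Is Enough for Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a definition of fairness requires knowing what else it commits us to.
Rosenblatt and Witter proved that counterfactual fairness commits us to
demographic parity whenever the latent variables are independent of the
protected attributes. We prove their theorem at full strength in four sentences.
Instead of computing and comparing the predictions of each pair of groups, we
freeze the protected attribute at a single value. The frozen prediction is a
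function of the latent variables, and counterfactual fairness says that it is
distributed like the real prediction on every input. The argument treats
randomized predictors and continuous variables without change. It also uses
fairness toward only one group, which we show is a strictly weaker hypothesis.
\end{abstract}

\section{Introduction}

An algorithm that scores loan or college applications can be judged by how it
treats groups or by how it treats individuals. Demographic parity takes the first
view: every protected group should receive the same distribution of scores.
Counterfactual fairness \citep{kusner} takes the second: the distribution of an
applicant's score should be the same had that applicant belonged to another group.

The main theorem of \citet[Theorem 5]{rw} is that the individual requirement
implies the group requirement, provided the latent variables of the causal model
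are independent of the protected attributes. The theorem is useful because parity
can be checked from data, while counterfactuals cannot be observed. It is obvious
for a predictor that reads only the latent variables. We show that one
substitution reduces the general case to this obvious one.

\subsection{Preliminaries and Notation}

Let $A$, $X$, and $U$ be the protected attributes, the other observed attributes,
and the latent variables of a random individual. They take values in standard
Borel spaces, as do the predictions, so conditional distributions exist.
Statements about ``every input'' $(x,a)$ may fail on a set of probability zero.

A \emph{latent predictor} $\hat Y$ is a measurable map
$(u,a)\mapsto\cf{a}(u)$. Its value is the prediction for latent variables $u$
when the protected attributes are set to $a$. Since $u$ is not observed, the
algorithm that we actually run is the \emph{resulting predictor} $\hat Y'$:
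\begin{center}
on input $(x,a)$, draw $u$ from the distribution of $U$ given $X=x$, $A=a$,
and return $\cf{a}(u)$.
\end{center}
We also write $\hat Y'$ for its output on the random input $(X,A)$.

This notation covers the usual variants. If the latent variables are estimated by
some method other than the posterior of a causal model, let $U$ stand for the
estimate throughout. If the predictor tosses independent coins, append them to
$U$. If it is a function $h(u,x,a)$ that reads $x$ too, append the independent
noise in $X$ to $U$, write the structural equation as $X=f(A,U)$, and take
$\cf{a}(u)=h(u,f(a,u),a)$.

\subsection{Fairness Definitions}

\begin{definition}[Demographic Parity]\label{def:dp}
A possibly randomized predictor with input $(X,A)$ satisfies demographic parity
if its output is independent of $A$. Equivalently, the distribution of the output
given $A=a$ does not depend on $a$.
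\end{definition}

\begin{definition}[Counterfactual Fairness \citep{kusner}]\label{def:cf}
A latent predictor $\hat Y$ is fair toward the value $b$ of the protected
attributes if, for every input $(x,a)$ and every measurable set $B$ of outcomes,
\begin{equation}\label{eq:cf}
\Pr\bigl(\cf{a}(U)\in B \mid X=x,A=a\bigr)
=\Pr\bigl(\cf{b}(U)\in B \mid X=x,A=a\bigr).
\end{equation}
It is counterfactually fair if it is fair toward every $b$.
\end{definition}

\citet{rw} write both definitions for single outcomes $y$. The two forms agree
for discrete outcomes. For any outcome space, their form of the main theorem
follows from ours applied to the indicator that the prediction equals $y$.

\subsection*{Our Contributions}

Definition~\ref{def:cf} lets a predictor depend on the protected attributes. It
even lets the prediction change for every individual when those attributes
change, as long as its conditional distribution stays the same. The proofs we
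know that allow for this choose two groups and transform the probabilities for
one into the probabilities for the other. We ask:
\begin{center}
Can we prove demographic parity without comparing two groups?
\end{center}
We can, by exhibiting one random variable that is plainly independent of $A$ and
that stands in for the prediction in all groups at once. The proof uses no lemma,
graphical criterion, or calculation. Our contribution is this argument, not the
theorem. The earlier proofs are already elementary and short, so we say exactly
which of their steps it removes.

\paragraph*{Outline}
\begin{itemize}
\item Section~\ref{sec:main} proves the main theorem. For completeness, it also
includes the companion result of \citet{rw} in the other direction.
\item Section~\ref{sec:compare} compares the proof with earlier ones and tests
its hypotheses on small examples. Nothing in Section~\ref{sec:main} depends on it.
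\end{itemize}

\subsection*{Related Work}

The implication has been found several times. \citet[Proposition 6]{fes} obtained
it before and independently of \citet{rw}. \citet[Section 6.1]{delara} give it
for deterministic predictors in a framework where counterfactuals are couplings
between groups, and \citet[Proposition 28]{bhadane} give it for a model of the
Berkeley admissions data. The shortest earlier proof we know for the full
distributional definition is that of \citet[Lemma 4.2]{fe}, which extends the
argument of \citet{fes}. It is our main point of comparison.

The special case to which we reduce is well known. That a function of latent
variables independent of $A$ satisfies parity is discussed by
\citet[Appendix S2]{kusner} and read off a causal graph by
\citet[Section 2]{silva}. Closest in spirit to our proof,
\citet[Lemma 3.1 and Theorem 3.2]{veitch} express an invariant predictor as a
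function of the part of $X$ unaffected by the protected attribute, and deduce
independence from that. They assume that the counterfactual predictions are equal
almost surely, which is stronger than Definition~\ref{def:cf}. We need only
equality in distribution, and we do not decompose $X$.

Other work concerns the reach of the result. \citet{fes} question the independence
assumption, and \citet{anthis} match counterfactual fairness with other group
criteria under other causal structures. \citet{lince} relate a version with
resampled noise to parity conditional on a latent variable. \citet{silva}
stresses that parity does not imply counterfactual fairness in a given causal
model. We make no claim to the contrary.

\section{One Counterfactual Is Enough}\label{sec:main}

We keep the standing assumption of \citet[Criteria 3]{rw}. As in their paper, it
applies to the estimate when an estimate plays the role of $U$.

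\begin{criterion}\label{crit}
$U$ and $A$ are independent.
\end{criterion}

We first record the companion result, in which we are free to choose the causal
model. The construction is that of \citet[Theorem 4]{rw}, and we do not use it
later.

\begin{theorem}\label{thm:converse}
Every predictor with demographic parity is the resulting predictor of a
counterfactually fair latent predictor, in some model satisfying
Criterion~\ref{crit}.
\end{theorem}

\begin{proof}
Let $U$ be the output of the given predictor. Parity is then
Criterion~\ref{crit}, so the joint distribution is reproduced by the model that
draws $A$ and $U$ independently and then draws $X$ from its distribution given
$(A,U)$. The latent predictor $\cf{a}(u)=u$ satisfies \eqref{eq:cf}, and its
resulting predictor is the given one.
\end{proof}

We now turn to the main theorem.

\begin{theorem}\label{thm:main}
Assume Criterion~\ref{crit}. If $\hat Y$ is counterfactually fair, or merely fair
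toward one value $b$, then the resulting predictor $\hat Y'$ satisfies
demographic parity.
\end{theorem}

\begin{proof}
Fix a value $b$ toward which $\hat Y$ is fair, and let $Z=\cf{b}(U)$.
As a function of $U$, the variable $Z$ is independent of $A$.
The two sides of \eqref{eq:cf} are the conditional distributions of $\hat Y'$ and
of $Z$ given $(X,A)$, so $(X,A,\hat Y')$ and $(X,A,Z)$ have the same joint
distribution.
Hence $\hat Y'$ is independent of $A$ too.
\end{proof}

In terms of the algorithm, a fair predictor needs the true group only to estimate
$u$. After that, it could treat everyone as a member of group $b$ without
changing its output distribution on any input.

\section{Proofs of Demographic Parity}\label{sec:compare}

\subsection{The Earlier Proofs}

We describe two earlier proofs for discrete variables, abbreviating $\cf{a}(U)$
to $\hat Y_a$.

\paragraph*{Rosenblatt and Witter}
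For each pair $a,a'$, they multiply one side of the fairness equation by
$\Pr(x\mid a)$, sum over $x$, and use independence to remove the conditioning on
$a$. They repeat this for the other side and obtain
$\Pr(\hat Y_a=y)=\Pr(\hat Y_{a'}=y)$. Parity follows once each side is identified
with the distribution of actual predictions in the corresponding group.

\paragraph*{Fawkes and Evans}
For each pair $a,a'$, their argument in our setting is the chain
\begin{align*}
\Pr(\hat Y'=y\mid a')
&=\Pr(\hat Y_{a'}=y\mid a')
 =\Pr(\hat Y_{a'}=y\mid a)\\
&=\sum_x\Pr(x\mid a)\Pr(\hat Y_{a'}=y\mid x,a)
 =\sum_x\Pr(x\mid a)\Pr(\hat Y_{a}=y\mid x,a)\\
&=\Pr(\hat Y_{a}=y\mid a)
 =\Pr(\hat Y'=y\mid a).
\end{align*}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Rosenblatt--Witter & Fawkes--Evans & This paper\\
\midrule
Argument is run for & each pair $a,a'$ & each pair $a,a'$ & one value $b$\\
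Uses of fairness & 1 & 1 & 1\\
Uses of independence & 2 & 1 & 1\\
Averages over the input & 2 & 2 & 1\\
Identifications of $\hat Y'$ with $\hat Y_a$ & 2 (implicit) & 2 & 1\\
\bottomrule
\end{tabular}
\caption{The steps in one run of each argument. Our one average is the passage
from equal conditional distributions to equal joint distributions.}
\label{tab:steps}
\end{table}

Table~\ref{tab:steps} counts the steps. The saving comes from never relating $Z$
to the predictions that group $b$ actually receives. In particular, we never
condition on $A=b$. The value $b$ may have probability zero, as it does when $A$
is continuous, or it may be a placeholder such as ``withheld'' that describes
nobody.

The saving does not come from proving less. \citet{fe} also prove a conditional
statement: if $S$ is a part of $X$ and the counterfactual predictions are
independent of $A$ given $S$, then so is the actual prediction. Our proof gives
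this as well. The triples $(X,A,\hat Y')$ and $(X,A,Z)$ have the same
distribution whether or not Criterion~\ref{crit} holds, so they satisfy the same
conditional independences.

\subsection{The Hypotheses}

Four small models mark the limits of the argument. The exclusive-or predictor in
the first three also appears in \citet[Proposition 9]{rw} and \citet{fe}.
Parts (i), (iii), and (iv) below are known \citep{fe,silva}.

\begin{proposition}\label{prop:examples}
Under Criterion~\ref{crit}, each of the following is possible:
\begin{enumerate}
\item[(i)] $\hat Y$ is counterfactually fair, although $\cf{0}(u)\ne\cf{1}(u)$
for every $u$;
\item[(ii)] $\hat Y$ is fair toward one group but is not counterfactually fair;
\item[(iii)] $\hat Y'$ satisfies demographic parity, although $\hat Y$ is fair
toward no group.
\end{enumerate}
Without Criterion~\ref{crit}, it is possible that
\begin{enumerate}
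\item[(iv)] $\hat Y$ is counterfactually fair but $\hat Y'$ violates demographic
parity.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
Model & $U$ & $X$ & $\cf{a}(u)$ & Fair toward & Parity\\
\midrule
(i)   & uniform bit independent of $A$ & $0$  & $u\oplus a$ & $0$ and $1$ & yes\\
(ii)  & uniform bit independent of $A$ & $AU$ & $u\oplus a$ & $1$ only    & yes\\
(iii) & uniform bit independent of $A$ & $U$  & $u\oplus a$ & neither     & yes\\
(iv)  & equal to $A$                   & $0$  & $u$         & $0$ and $1$ & no\\
\bottomrule
\end{tabular}
\caption{The models for Proposition~\ref{prop:examples}. Here $A$ is a uniform
bit and $\oplus$ is addition modulo $2$.}
\label{tab:examples}
\end{table}

\begin{proof}
Take the models in Table~\ref{tab:examples}. In the first three, the two
counterfactual predictions are $U$ and $1-U$. So \eqref{eq:cf} holds at $(x,a)$
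exactly when $a=b$ or the posterior of $U$ is uniform. In model (i) the posterior
is always uniform. In model (ii) it is uniform when $a=0$ and a point mass when
$a=1$. In model (iii) it is always a point mass. This gives the fairness column
for these models. Parity holds in (i) and (ii) by Theorem~\ref{thm:main}, and in
(iii) because $\hat Y'=U\oplus A$ is uniform in both groups. In model (iv) the
latent predictor ignores $a$, so it is counterfactually fair, yet $\hat Y'=A$.
\end{proof}

Model (i) shows why our proof replaces the prediction by $Z$ in distribution
rather than pointwise. Model (ii) shows that fairness toward one value is
strictly weaker than the hypothesis of \citet{rw}. Model (iii) shows that
Theorem~\ref{thm:converse} needs its freedom to choose the model, and model (iv)
shows that Criterion~\ref{crit} cannot be dropped from Theorem~\ref{thm:main}.

\section{Conclusion}

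On every input, a counterfactually fair prediction is distributed like one fixed
function of the latent variables. When those variables are independent of the
protected attributes, so is the prediction. Demographic parity therefore follows
from a single counterfactual, and the remaining constraints in the definition of
counterfactual fairness are not needed for it.

\end{document}
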